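# Exploring Transitivity in Multi-class Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear discriminant analysis can treat several classes pair by pair, or jointly through a grouped LASSO penalty. We ask whether the resulting verdicts can form a cycle, in which class 1 beats 2, 2 beats 3 and 3 beats 1. The grouped LASSO never produces a cycle, and no other norm on the groups has this property. In contrast, every accurate pairwise procedure produces cycles. With three classes, $n$ observations per class and $s$ relevant features among $p\ge n^4$, the smallest worst-case cycle probability of a pairwise procedure with excess error at most $r$ is of order $s\log p/(nr^2)$. This holds for all $r$ between the minimax rate and a small constant. In particular, every rate-optimal pairwise procedure has a worst-case cycle probability bounded away from zero, whereas the grouped LASSO attains the same rate without cycles. For well-separated classes, the smallest cycle probability is of order $s\log p/n$.

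## 1 Introduction

Consider $K\ge3$ classes in $\mathbb R^p$, where class $k$ has prior probability $\pi_k$ and the density $f_k$ of $\mathcal N(\mu_k,\Sigma)$. Put $\delta_{k,l}=\mu_k-\mu_l$, $\beta_{k,l}=\Sigma^{-1}\delta_{k,l}$ and $\Delta_{k,l}=\delta_{k,l}'\beta_{k,l}$. The Bayes rule prefers $k$ to $l$ at $x$ when
$$D_{k,l}(x):=\beta_{k,l}'\Big(x-\frac{\mu_k+\mu_l}{2}\Big)+\log\frac{\pi_k}{\pi_l}\tag{1}$$
is positive. Since $D_{k,l}=\log(\pi_kf_k)-\log(\pi_lf_l)$, these preferences always rank the classes.

Sparse linear discriminant analysis (LDA) replaces (1) by a plug-in version $\hat D_{k,l}$. Let $\hat\mu_k$ be the sample means, $\hat\delta_{k,l}=\hat\mu_k-\hat\mu_l$, and $S$ the pooled sample covariance matrix. One approach applies a binary method, such as those of Cai and Liu (2011) or Mai, Zou and Yuan (2012), to every pair. A typical choice is
$$\hat\beta_{k,l}\in\arg\min_\beta\ \tfrac12\beta'S\beta-\hat\delta_{k,l}'\beta+\lambda|\beta|_1.\tag{2}$$
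Xia (2014) and, independently, Mai, Yang and Zou (2019) proposed the joint estimator
$$(\hat\beta_{1,2},\dots,\hat\beta_{1,K})\in\arg\min\ \sum_{k=2}^K\Big(\tfrac12\beta_{1,k}'S\beta_{1,k}-\hat\delta_{1,k}'\beta_{1,k}\Big)+\sum_{j=1}^p\lambda_j\|\beta^j\|.\tag{3}$$
Here $\beta^j\in\mathbb R^{K-1}$ collects the coefficients of feature $j$. The other directions are $\hat\beta_{k,l}=\hat\beta_{1,l}-\hat\beta_{1,k}$, with $\hat\beta_{1,1}=0$.

Xia's argument for (3) is that it selects features better than separate estimation. For fixed $K$, however, (2) and (3) have the same rate of convergence. Does joint estimation achieve something that *no* pairwise method can? We show that it does: it is accurate and transitive at once. We also determine how often an accurate pairwise method has to contradict itself.

It is well known that separately trained binary classifiers may disagree. Friedman (1996) resolves the disagreement by voting, and Hastie and Tibshirani (1998) by pairwise coupling. Gaynanova, Booth and Wells (2016) point out the ambiguity of extending binary sparse LDA to several classes. The risk theory of sparse LDA, including Cai and Zhang (2019) and Bing, Li and Wegkamp (2024), places no consistency requirement on the verdicts. We know of no earlier lower bound on cycles that is forced by statistical accuracy.

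The closest results are the quantitative versions of Arrow's theorem by Kalai (2002) and Mossel (2012). They do not apply here. In voting, a verdict sees only ordinal comparisons of two alternatives, while here it sees both samples in full. Thus many pairwise rules are transitive, ordinary LDA among them. Hązła, Mossel, Ross and Zheng (2020) discuss comparisons of this kind for dice, without an accuracy requirement. We do borrow one idea from Barberà (1980), which Mossel also uses: if two verdicts can be flipped independently while the third stays fixed, then one of the four outcomes is a cycle.

We now fix the definitions. Except in Proposition 1, we take $K=3$, known equal priors and $n$ observations per class, with $p\ge n$. Let $(X,Y)$ be an independent test pair. Let $\omega$ consist of all within-class residuals and any external randomization. Then $\omega$ is independent of the sample means, its law does not depend on $\mu_1,\mu_2,\mu_3$, and $S$ is a function of $\omega$.

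A *procedure* $\phi$ is a family of verdicts $\phi_{k,l}=-\phi_{l,k}\in\{1,-1\}$ that are measurable functions of $(X,\hat\mu_1,\hat\mu_2,\hat\mu_3,\omega)$. The value $1$ means that $k$ beats $l$. A *cycle* is the event $\phi_{1,2}=\phi_{2,3}=\phi_{3,1}$. The procedure is *pairwise* if
$$\phi_{k,l}=\phi_{k,l}(X,\hat\mu_k,\hat\mu_l,\omega)\quad\text{for all }k\ne l.$$
A pairwise procedure may be nonlinear and may use a different method for each pair. It may also pool the covariance over all classes and share randomness between the pairs.

The excess error of $\phi_{k,l}$ over the Bayes rule, given $Y\in\{k,l\}$, is
$$R_{k,l}=\frac12\,\mathbb E\int|f_k-f_l|\;\mathbb I\{\phi_{k,l}D_{k,l}<0\}\,dx.\tag{4}$$
Fix $M\ge20$ and an integer $s\ge2$. Let $\Theta$ be the set of parameters such that $M^{-1}I\preceq\Sigma\preceq MI$, all $\Delta_{k,l}\le M$, and the union $T$ of the supports of the $\beta_{k,l}$ has at most $s$ elements. As in Xia (2014), the common location of the means is unrestricted. Let $\Theta_1\subset\Theta$ be the subset on which all $\Delta_{k,l}\ge1$. Define
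$$\mathcal R_\Theta(\phi)=\sup_\Theta\max_{k<l}R_{k,l},\qquad \mathcal C_\Theta(\phi)=\sup_\Theta\mathbb P(\text{cycle}),\qquad \varepsilon=\sqrt{\frac{s\log p}{n}},$$
and likewise for $\Theta_1$. The letters $c,C$ denote positive constants that depend only on $M$. We make no attempt to optimize them.

Section 2 states the results. Section 3 describes the procedures that attain the bounds, and Section 4 contains the proofs.

## 2 Theoretic properties

Throughout, a tie is decided in favor of the smaller label. The identity $\hat\beta_{1,2}+\hat\beta_{2,3}+\hat\beta_{3,1}=0$ alone does not prevent cycles, because the three intercepts need not sum to zero. For (3) they do, and this characterizes its penalty.

**Proposition 1.** *Let $K\ge3$ and $\lambda_1,\dots,\lambda_p>0$.*

*(i) For every data set and every minimizer of (3), there are affine functions $F_1,\dots,F_K$ with $\hat D_{k,l}=F_k-F_l$. Hence no cycle occurs at any $x$.*

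*(ii) Replace $\|\cdot\|$ in (3) by a norm that is not a multiple of the Euclidean norm. Let $p\ge K$ and let $S$ be positive definite. Then there are sample means for which three classes form a cycle on a nonempty open set of points $x$.*

Part (i) is closely related to the representation of the grouped LASSO as an adaptive ridge penalty, used for LDA by Merchante, Grandvalet and Govaert (2012). Part (ii) covers the $\ell_\infty$ norm, the sparse group LASSO, and the $\ell_1$ norm. The last of these amounts to estimating each $\beta_{1,k}$ separately.

The next proposition provides the benchmark for accuracy. Its rates are of the familiar type; see Cai and Zhang (2019) for two separated classes. We write $\phi^{\rm gr}$ for the procedure based on (3), tuned as in Section 3.

**Proposition 2.** *Suppose that $\varepsilon\le c$.*

*(i) We have $\mathcal C_\Theta(\phi^{\rm gr})=0$, $\mathcal R_\Theta(\phi^{\rm gr})\le C\varepsilon$ and $\mathcal R_{\Theta_1}(\phi^{\rm gr})\le C\varepsilon^2$.*

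*(ii) If $s\le p^{2/5}$, then every procedure, pairwise or not, has $\mathcal R_\Theta(\phi)\ge c\varepsilon$.*

Our main result gives the trade-off between accuracy and transitivity for pairwise procedures.

**Theorem 3.** *Suppose that $C\varepsilon\le r\le c$ and*
$$s\,(r/\varepsilon)^3\le p^{2/5}.\tag{5}$$
*Then*
$$c\,\frac{s\log p}{nr^2}\ \le\ \inf\big\{\mathcal C_\Theta(\phi):\ \phi\text{ pairwise},\ \mathcal R_\Theta(\phi)\le r\big\}\ \le\ C\,\frac{s\log p}{nr^2}.$$

Condition (5) is automatic when $p\ge n^4$, because $s\varepsilon^{-3}\le n^{3/2}$. We do not know whether it can be dropped for smaller $p$. When $r$ is a fixed multiple of $\varepsilon$, it only restricts the sparsity. Therefore, if $p\ge n$, $s\le p^{1/3}$ and $\varepsilon\to0$, *every pairwise procedure that attains the minimax rate has a worst-case cycle probability bounded away from zero.*

The hard parameters in Theorem 3 have classes at distance of order $r$. Cycles remain unavoidable when the classes are well separated.

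**Theorem 4.** *Suppose that $\varepsilon\le c$ and $s\varepsilon^{-3}\le p^{2/5}$. Every pairwise procedure with $\mathcal R_{\Theta_1}(\phi)\le c$ satisfies*
$$\mathcal C_{\Theta_1}(\phi)\ge c\,\frac{s\log p}{n}.$$
*The pairwise procedure based on (2) has $\mathcal R_{\Theta_1}\le C\varepsilon^2$ and $\mathcal C_{\Theta_1}\le C\varepsilon^2$.*

Some smallness of the excess error is needed. One may pick a class at random, let it lose both of its comparisons, and apply (2) to the remaining pair. This is pairwise, never cycles, and beats a coin on every pair over $\Theta_1$.

The lower bounds concern the verdicts themselves. They do not say that voting among pairwise verdicts gives an inaccurate label. They do imply that an accurate ranking of the classes must let the third class influence the order of the other two.

The lower bound in Theorem 3 is proved under a prior that does not depend on the procedure. For $K>3$, give each of its three means to at least $\lfloor K/3\rfloor$ classes. The same proof then shows that the expected number of cyclic triples is at least $cK^3\varepsilon^2/r^2$ for some parameter.

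## 3 Algorithm attaining the bounds

Take $\lambda_j=\lambda=C_0\sqrt{\log p/n}$, where $C_0$ is large enough depending on $M$. In (2) and (3), use the minimizer of smallest Euclidean norm, or zero if no minimizer exists. The procedure $\phi^{\rm gr}$ takes the signs of the $\hat D_{k,l}$ obtained from (3).

For the pairwise procedure, solve (2) for $k<l$ and put $\hat D_{l,k}=-\hat D_{k,l}$. Draw independent standard normal variables $\gamma_1,\gamma_2,\gamma_3$, one for each class. For $\kappa\ge0$, define
$$\phi^{\kappa}_{k,l}=\operatorname{sign}\big(\hat D_{k,l}(X)+\kappa(\gamma_k-\gamma_l)\big).\tag{6}$$
The added terms sum to zero around the triangle, and they make a near three-way tie unlikely. The choice $\kappa=r/4$ attains the bound in Theorem 3, and $\kappa=0$ attains the bound in Theorem 4.

## 4 Proofs

Two lemmas come first. Lemma 5 is the usual LASSO analysis. Lemma 6 says that a small shift of a sample mean in an unknown sparse direction goes unnoticed.

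**Lemma 5.** *Suppose that $\varepsilon\le c$. For each parameter in $\Theta$, there is an event $\mathcal B$ determined by the training data, with $\mathbb P(\mathcal B^c)\le C\varepsilon^2$, on which the following holds. For both (2) and (3), the affine functions $e_{k,l}=\hat D_{k,l}-D_{k,l}$ satisfy $\int e_{k,l}^2f_i\le C\varepsilon^2$ for all $i,k,l$.*

**Proof.** Let $\mathcal B$ be the event that, for all $k\ne l$ and all $h\in\mathbb R^p$,
$$|S\beta_{k,l}-\hat\delta_{k,l}|_\infty\le\frac\lambda4,\qquad|\hat\mu_k-\mu_k|_\infty\le\lambda,\qquad h'Sh\ge c\|h\|^2-C\frac{\log p}{n}|h|_1^2.$$
The matrix $S$ is distributed as an average of $n'=3n-3$ independent matrices $ZZ'$ with $Z\sim\mathcal N(0,\Sigma)$. Each entry of $(S-\Sigma)\beta_{k,l}$ is thus an average of centered variables with sub-exponential norm at most $C$. By Bernstein's inequality, Gaussian tails and a union bound, the first two conditions hold with probability at least $1-1/p$.

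The third follows from Theorem 1 of Raskutti, Wainwright and Yu (2010). It states that, with probability at least $1-Ce^{-cn'}$,
$$\|S^{1/2}h\|\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{\max_j\Sigma_{jj}\,\log p/n'}\;|h|_1\quad\text{for all }h.$$
Hence $\mathbb P(\mathcal B^c)\le C/n\le C\varepsilon^2$.

Let $B$ be the true coefficient matrix, with one column for (2) and two for (3). Write $\|\cdot\|_{2,1}$ for the sum of the row norms. On $\mathcal B$, the objective at $B+H$ minus the objective at $B$ is at least
$$\tfrac12\operatorname{tr}(H'SH)-\tfrac\lambda2\|H\|_{2,1}+\lambda\big(\|B+H\|_{2,1}-\|B\|_{2,1}\big).$$
This tends to infinity with $\|H\|_{2,1}$, so a minimizer $B+H$ exists. It satisfies
$$\operatorname{tr}(H'SH)+\lambda\|H_{T^c}\|_{2,1}\le3\lambda\|H_T\|_{2,1}\le3\lambda\sqrt s\,\|H\|_F.$$
Thus $\|H\|_{2,1}\le4\sqrt s\|H\|_F$, and the third condition gives $\operatorname{tr}(H'SH)\ge(c-C\varepsilon^2)\|H\|_F^2$. It follows that $\|\hat\beta_{k,l}-\beta_{k,l}\|\le C\varepsilon$ and $|\hat\beta_{k,l}|_1\le C\sqrt s$. Finally,
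$$e_{k,l}(x)=(\hat\beta_{k,l}-\beta_{k,l})'\Big(x-\frac{\mu_k+\mu_l}2\Big)-\frac12\hat\beta_{k,l}'(\hat\mu_k-\mu_k+\hat\mu_l-\mu_l).$$
The first term has second moment at most $C\varepsilon^2$ under each $f_i$. The second is at most $C\sqrt s\lambda\le C\varepsilon$ in absolute value. ∎

For the next lemma, assume $s\le p^{2/5}$, fix $0<\rho\le1$, and put
$$s'=\lfloor s/2\rfloor,\qquad p'=\lfloor p/2\rfloor,\qquad L=\lceil5\rho/\varepsilon\rceil,\qquad\eta=1/L,\qquad\zeta=2sp^{-7/16}.$$
Let $u$ equal $\rho/\sqrt{s'}$ on a uniformly chosen $s'$-subset of the first $p'$ coordinates, and zero elsewhere. Define $v$ in the same way on the last $p'$ coordinates. Then $u\perp v$ and $\|u\|=\|v\|=\rho$. Let $m,z\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,I/n)$. All these vectors are independent.

**Lemma 6.** *Let $|\tau|\le3$, $\mu=m+\tau v$ and $X=m+z$. Let $U$ be a random element independent of $(m,z,v,\xi)$. Let $g:\mathbb R^p\to[0,1]$ be a function that depends measurably on $(\mu,X,U)$ only. Then, for either sign,*
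$$\mathbb E\,\big|\mathbb E_\xi\, g(\xi\pm\eta v)-\mathbb E_\xi\, g(\xi)\big|\le e^9\zeta.$$
*The same holds with $u$ in place of $v$.*

**Proof.** First let $g$ be fixed. We use the correlation bound known from statistical query lower bounds (Feldman et al., 2017). Let $\Lambda_v$ be the density of $\xi\pm\eta v$ with respect to the law of $\xi$. The difference in the statement equals $\langle g,\Lambda_v-1\rangle$ in $L^2$ of that law. The Gram matrix of the functions $\Lambda_v-1$ has the nonnegative entries $\exp(n\eta^2v'\tilde v)-1$.

Since $s'\ge s/3$, we have $n\eta^2\rho^2/s'\le\frac18\log p$. Fix $v$, and let $O$ be the size of the overlap of its support with that of an independent copy $\tilde v$. Any $i$ given coordinates lie in the support of $\tilde v$ with probability at most $(s'/p')^i$. Therefore each row of the Gram matrix has average at most
$$\mathbb E\,p^{O/8}-1\le\big(1+p^{1/8}s'/p'\big)^{s'}-1\le\exp(s^2p^{-7/8})-1\le\zeta^2.$$
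The operator norm of a symmetric nonnegative matrix is at most its largest row sum. As $\|g\|_{L^2}\le1$, we obtain
$$\mathbb E_v\langle g,\Lambda_v-1\rangle^2\le\zeta^2.\tag{7}$$

If $\tau=0$, then $g$ is independent of $v$, so the difference in the statement has second moment at most $\zeta^2$. For general $\tau$, condition on $v$. The law of $(\mu,X-\mu)=(m+\tau v,z-\tau v)$ has a density with respect to the law of $(m,z)$, whose second moment is $e^{2\tau^2\rho^2}\le e^{18}$. A change of measure and the Cauchy–Schwarz inequality finish the proof. ∎

**Proof of Proposition 1.** Write $b_k=\hat\beta_{1,k}$ and $d_k=\hat\delta_{1,k}$, with $b_1=d_1=0$. Put $F_k(x)=-b_k'(x-\hat\mu_1+d_k/2)+\log\hat\pi_k$. Direct expansion gives
$$\hat D_{k,l}=F_k-F_l+\tfrac12(b_l'd_k-b_k'd_l).\tag{8}$$
Let $\hat B=[b_2,\dots,b_K]$ and $\hat\Gamma=[d_2,\dots,d_K]$. The matrix $\hat B$ is a minimizer exactly when $\hat\Gamma=S\hat B+\operatorname{diag}(\lambda_j)G$, where each row $g^j$ of $G$ is a subgradient of the norm at $\hat\beta^j$. In that case
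$$\hat B'\hat\Gamma=\hat B'S\hat B+\sum_j\lambda_j\hat\beta^j(g^j)'.\tag{9}$$
For the Euclidean norm, $g^j$ is parallel to $\hat\beta^j$ whenever $\hat\beta^j\ne0$. So (9) is symmetric and the last term of (8) vanishes. This proves (i).

For (ii), there is a vector $b\ne0$ with a subgradient $g$ that is not parallel to $b$. Otherwise the norm, restricted to any great circle of the Euclidean sphere, would be Lipschitz with derivative zero almost everywhere. It would then be constant on the sphere.

Let the first $K-1$ rows of $\hat B$ be the standard basis vectors, let row $K$ be either $0$ or $b$, and let all other rows vanish. Use the same subgradients in both cases, except that $g^K=g$ when row $K$ is $b$. Choose sample means with $\hat\Gamma=S\hat B+\operatorname{diag}(\lambda_j)G$. Then $\hat B$ is the unique minimizer.

The sums in (9) for the two cases differ by the nonsymmetric matrix $\lambda_Kbg'$. So in one case $b_l'd_k\ne b_k'd_l$ for some $2\le k<l$. By (8), $\hat D_{1,k}+\hat D_{k,l}+\hat D_{l,1}$ is then a nonzero constant $w$. Since $b_k$ and $b_l$ are linearly independent, all three terms equal $w/3$ at some point. They have the same sign in a neighborhood of that point. ∎

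**Proof of the upper bounds in Proposition 2 and Theorems 3 and 4.** Proposition 1 gives $\mathcal C_\Theta(\phi^{\rm gr})=0$; the fallback estimate zero also gives no cycle.

We have $|f_k-f_l|\le|D_{k,l}|(f_k+f_l)$. So, by (4), a verdict of the form $\operatorname{sign}(D_{k,l}+e)$ satisfies
$$R_{k,l}\le\mathbb E\big[\mathbb I_{\mathcal B}\,|D_{k,l}(X)|\,\mathbb I\{|D_{k,l}(X)|\le|e(X)|\}\ \big|\ Y\in\{k,l\}\big]+\mathbb P(\mathcal B^c).\tag{10}$$
Lemma 5 now gives $\mathcal R_\Theta(\phi^{\rm gr})\le C\varepsilon$ and $\mathcal R_\Theta(\phi^\kappa)\le C\varepsilon+2\kappa$. The latter is at most $r$ when $\kappa=r/4$ and $r\ge2C\varepsilon$.

The three arguments of the sign in (6), taken around the triangle, sum to $W=(e_{1,2}+e_{2,3}+e_{3,1})(X)$. In a cycle they are all nonnegative or all nonpositive, so each has absolute value at most $|W|$. Condition on everything except $\gamma_1$ and $\gamma_3$. The arguments for $(1,2)$ and $(2,3)$ are then independent, with densities at most $1/(\kappa\sqrt{2\pi})$. A cycle therefore has conditional probability at most $W^2/\kappa^2$. By Lemma 5, $\mathcal C_\Theta(\phi^{r/4})\le C\varepsilon^2/r^2$.

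It remains to treat $\Theta_1$, with no added noise. Condition on training data in $\mathcal B$ and on $Y$, and change coordinates so that $\Sigma=I$. Let $Z_0$ be the projection of $X-\mu_Y$ onto a plane containing the differences of the means. The $D_{k,l}(X)$ depend on $X$ only through $Z_0$. Since the $e_{k,l}$ are affine, Lemma 5 gives
$$V:=2\sum_{k<l}|e_{k,l}(X)|\le C\varepsilon(1+\|Z_0\|)+V_\perp,$$
where $V_\perp\ge0$ is independent of $Z_0$ and $\mathbb EV_\perp^2\le C\varepsilon^2$. On the annulus $j-1\le\|Z_0\|<j$ we thus have $V\le h_j:=Cj\varepsilon+V_\perp$. The density of $Z_0$ there is at most $e^{-(j-1)^2/2}$.

Because $\Delta_{k,l}\ge1$, the set $\{\|Z_0\|\le j,\ |D_{k,l}|\le h\}$ has area at most $4jh$. So, for both estimators, (10) is at most
$$\sum_{j\ge1}4je^{-(j-1)^2/2}\,\mathbb Eh_j^2+C\varepsilon^2\le C\varepsilon^2.$$

A cycle of $\phi^0$ implies $|D_{1,2}|\le V$ and $|D_{3,2}|\le V$. The same summation bounds its probability by $C\varepsilon^2$, once we show that
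$$\operatorname{area}\{\|Z_0\|\le j,\ |D_{1,2}|\le h,\ |D_{3,2}|\le h\}\le Cj^2h^2.\tag{11}$$
Put $a=\mu_1-\mu_2$ and $b=\mu_3-\mu_2$, and let $d=|\det(a,b)|$, computed in the plane. The area is at most $\min(\pi j^2,4h^2/d)$. We may therefore assume that $d\le1/2$, that $(1+\sqrt M)h\le1/8$, and that the set is nonempty.

Write $b=\alpha a+b_\perp$ with $b_\perp\perp a$. Then $|\alpha|\le\sqrt M$ and
$$D_{3,2}(x)-\alpha D_{1,2}(x)=b_\perp'(x-\mu_2)-\tfrac12b'(b-a).$$
Since $(b'(b-a))^2+d^2=\Delta_{2,3}\Delta_{1,3}\ge1$, we have $|b'(b-a)|\ge1/2$. Any point of the set therefore gives $\|b_\perp\|(j+\sqrt M)\ge1/8$. Hence $d=\|a\|\|b_\perp\|\ge c/j$, and (11) follows. ∎

**Proof of the lower bounds in Theorems 3 and 4.** We separate class 1 from class 2 along $u$, and from class 3 along $v$. A small step of $\mu_1$ along $u$ can flip $\phi_{1,2}$ but goes unnoticed by $\phi_{1,3}$. The reverse holds for a step along $v$. Neither step affects $\phi_{2,3}$. Each of the two verdicts must flip somewhere along a path of $2L$ steps, and this will give a cycle probability of order at least $L^{-2}$.

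Let $\phi$ be pairwise with excess error at most $r\le1/8000$ on the relevant parameter set. Use the notation of Lemma 6, with the following choices.

| | $\rho$ | $t_-$ | $t_+$ | $J$ |
|---|---|---|---|---|
| Theorem 3 | $8000r$ | $-1$ | $1$ | $[\rho,2\rho]$ |
| Theorem 4 | $1$ | $3$ | $1$ | $[3/4,5/4]$ |

Divide the interval between $t_-$ and $t_+$ into $2L$ intervals of length $\eta$, and let $\mathcal T$ be the set of their left endpoints. Let $\mathcal E=\{u'z\in J,\ v'z\in J\}$. Since $u'z$ and $v'z$ are independent $\mathcal N(0,\rho^2)$ variables, $\mathbb P(\mathcal E)\ge1/100$ in both cases. Write $\mathcal C$ for $\mathcal C_\Theta(\phi)$ or $\mathcal C_{\Theta_1}(\phi)$, respectively.

*Step 1: the configurations.* Take $\Sigma=I$. For $t,t'\in\mathcal T$ and $a,b\in\{0,\eta\}$, set
$$\mu_1=m+(t+a)u+(t'+b)v,\qquad\mu_2=m+t'v,\qquad\mu_3=m+tu.$$
The differences are
$$\mu_1-\mu_2=(t+a)u+bv,\qquad\mu_1-\mu_3=au+(t'+b)v,\qquad\mu_2-\mu_3=t'v-tu.$$
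Their squared norms are at most $18$, and in the second case at least $1$. So these parameters are admissible.

Write $\hat\mu_k=\mu_k+\xi_k$ with independent $\xi_k\sim\mathcal N(0,I/n)$. We use the same $\xi_1,\xi_2,\xi_3,\omega$ for all configurations, and evaluate all verdicts at the common point $X=m+z$. On $\mathcal E$, the ratio of $f_k$ to the $\mathcal N(m,I)$ density at $X$ is
$$\exp\big((\mu_k-m)'z-\|\mu_k-m\|^2/2\big)\ge e^{-21}.$$
Consequently, for every $(t,t',a,b)$,
$$\mathbb P(\mathcal E\cap\{\text{cycle at }X\})\le e^{21}\mathcal C.\tag{12}$$

*Step 2: four neighboring configurations.* For $k=2,3$, define
$$A_k(\mu,w)=\mathbb P_{\xi_1}\{\phi_{1,k}(X,\mu+\xi_1,w,\omega)=1\},$$
where the dependence on $X$ and $\omega$ is suppressed. Define two intervals in $[0,1]$:

- $I_2^t(\mu,w)$ has endpoints $A_2(\mu+tu,w)$ and $A_2(\mu+(t+\eta)u,w)$;
- $I_3^{t'}(\mu,w)$ has endpoints $A_3(\mu+t'v,w)$ and $A_3(\mu+(t'+\eta)v,w)$.

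Fix $t,t'$ and condition on everything except $\xi_1$. Because $\phi$ is pairwise, $\phi_{2,3}$ is now determined, and it is the same for all four $(a,b)$. If $\phi_{2,3}=1$, a cycle occurs when $\phi_{1,2}=1$ and $\phi_{1,3}=-1$. If $\phi_{2,3}=-1$, it occurs in the opposite case. So its conditional probability is at least
$$\phi_{2,3}\cdot\big(A_2(\mu_1,\hat\mu_2)-A_3(\mu_1,\hat\mu_3)\big).\tag{13}$$

We have $\mu_1=\mu_2+(t+a)u+bv$. Apply Lemma 6 with $\mu=\mu_2$, $U=(u,\omega,\xi_2)$ and
$$g(\xi)=\mathbb I\{\phi_{1,2}(X,\mu+(t+a)u+\xi,\mu+\xi_2,\omega)=1\}.\tag{14}$$
It shows that $A_2(\mu_1,\hat\mu_2)$ differs by at most $C\zeta$ in mean from $A_2(\mu_2+(t+a)u,\hat\mu_2)$. The latter is the endpoint of $I_2^t(\mu_2,\hat\mu_2)$ indexed by $a$. In the same way, $A_3(\mu_1,\hat\mu_3)$ differs by at most $C\zeta$ in mean from the endpoint of $I_3^{t'}(\mu_3,\hat\mu_3)$ indexed by $b$.

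If $\phi_{2,3}=1$, choose $a$ and $b$ to give the upper endpoint of the first interval and the lower endpoint of the second. Otherwise make the opposite choice. When the intervals meet, the resulting signed difference is at least the length of their intersection. Summing (12) over $(a,b)$ and using (13), we get
$$4e^{21}\mathcal C\ge\mathbb E\big[\mathbb I_{\mathcal E}\,|I_2^t(\mu_2,\hat\mu_2)\cap I_3^{t'}(\mu_3,\hat\mu_3)|\big]-C\zeta.$$
Put $P_k^t(\mu,y)=\mathbb P_{\xi_k}\{y\in I_k^t(\mu,\mu+\xi_k)\}$. Since $\xi_2$ and $\xi_3$ are independent, the last inequality reads
$$4e^{21}\mathcal C\ge\mathbb E\Big[\mathbb I_{\mathcal E}\int_0^1P_2^t(m+t'v,y)\,P_3^{t'}(m+tu,y)\,dy\Big]-C\zeta.\tag{15}$$

*Step 3: decoupling $t$ from $t'$.* We claim that
$$\mathbb E\int_0^1|P_2^t(m+t'v,y)-P_2^t(m,y)|\,dy\le CL\zeta.\tag{16}$$
The number $t'$ is a multiple of $\eta$ with $|t'|\le3$. So it suffices to bound by $C\zeta$ the effect of one step, from $\mu=m+\tau v$ to $\tilde\mu=\mu+\eta v$, where $\tau,\tau+\eta\in[-3,3]$. We change the two arguments of the interval in turn:
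$$I_2^t(\mu,\mu+\xi_2)\ \longrightarrow\ I_2^t(\tilde\mu,\mu+\xi_2)\ \longrightarrow\ I_2^t(\tilde\mu,\tilde\mu+\xi_2).$$

In the first change, the length of the symmetric difference is at most the total displacement of the two endpoints. Its mean is at most $C\zeta$, by Lemma 6 with the functions (14).

For the second change, fix $y$ and note that $\mu+\xi_2=\tilde\mu+\xi_2-\eta v$. Apply Lemma 6 at the base point $\tilde\mu$, with $U=(u,\omega)$ and $g(\xi)=\mathbb I\{y\in I_2^t(\tilde\mu,\tilde\mu+\xi)\}$. The probability over $\xi_2$ of covering $y$ changes by at most $C\zeta$ in mean. Integrating over $y$ proves (16).

The same bound holds for $P_3^{t'}$, with $u$ and $v$ exchanged. Both factors in (15) lie in $[0,1]$, so we may replace both base points by $m$ at a cost of $CL\zeta$. Summing over the $4L^2$ pairs $(t,t')$ gives
$$16e^{21}L^2\mathcal C\ge\mathbb E\Big[\mathbb I_{\mathcal E}\int_0^1\sum_{t\in\mathcal T}P_2^t(m,y)\sum_{t'\in\mathcal T}P_3^{t'}(m,y)\,dy\Big]-CL^3\zeta.\tag{17}$$

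*Step 4: accuracy forces both verdicts to flip.* Put
$$A_2^\pm=A_2(m+t_\pm u,m+\xi_2),\qquad A_3^\pm=A_3(m+t_\pm v,m+\xi_3).$$
For $t\in\mathcal T$, consecutive intervals $I_k^t(m,m+\xi_k)$ share an endpoint. Together they cover every $y$ with $A_k^-\le y\le A_k^+$. Hence the expectation in (17) is at least
$$\mathbb P(\mathcal E)-\sum_{k=2,3}\mathbb E\big[\mathbb I_{\mathcal E}\,(A_k^-+1-A_k^+)\big].\tag{18}$$

Consider the admissible parameters $(\mu_1,\mu_2,\mu_3)=(m+t_\pm u,\ m,\ m+v)$. For them, $D_{1,2}(X)=t_\pm u'z-t_\pm^2\rho^2/2$. On $\mathcal E$, this is at least $\rho/4$ for $t_+$ and at most $-\rho/4$ for $t_-$, in both rows of the table. In particular $|f_1/f_2-1|\ge\rho/5$ at $X$. Given $m$, the point $X$ has density $f_2$, so (4) yields
$$\mathbb E[\mathbb I_{\mathcal E}(1-A_2^+)]\le10r/\rho,\qquad\mathbb E[\mathbb I_{\mathcal E}A_2^-]\le10r/\rho.\tag{19}$$
The same bounds hold for $A_3^\pm$. Therefore (18) is at least $1/100-40r/\rho\ge1/200$.

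Since $\rho\ge\varepsilon$, we have $L\le6\rho/\varepsilon$. The hypothesis of either theorem then gives
$$L^3\zeta\le Cp^{2/5-7/16}=Cp^{-3/80}.$$
As $p\ge n\ge\varepsilon^{-2}$, the last term of (17) is at most $1/400$ when $\varepsilon$ is below a small enough constant. We conclude that
$$\mathcal C\ge cL^{-2}\ge c\,\varepsilon^2/\rho^2.$$
This is the lower bound in both theorems. ∎

**Proof of Proposition 2(ii).** Let $r=\mathcal R_\Theta(\phi)$. Take $\rho=\varepsilon/5$, so that $\eta=1$, and define $\mathcal E$ with $J=[\rho,2\rho]$. Consider $\Sigma=I$, $\mu_1=m\pm u$ and $\mu_2=\mu_3=m$. Let $A^\pm$ be the probability over $\xi_1$ that $\phi_{1,2}=1$ at $X=m+z$.

The derivation of (19) applies to any procedure and gives
$$\mathbb E[\mathbb I_{\mathcal E}(A^+-A^-)]\ge1/100-20r/\rho.$$
On the other hand, $u$ is independent of $(m,X,\hat\mu_2,\hat\mu_3,\omega)$, so (7) gives $\mathbb E|A^+-A^-|\le2\zeta\le4p^{-3/80}$. For small $\varepsilon$, these two inequalities imply $r\ge c\rho$. ∎

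## References

- S. Barberà (1980). Pivotal voters: a new proof of Arrow's theorem. *Economics Letters* 6.
- X. Bing, B. Li and M. Wegkamp (2024). A new regression lens on multi-class classification. arXiv:2402.14260.
- T. Cai and W. Liu (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106.
- T. Cai and L. Zhang (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. Roy. Statist. Soc. B* 81.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- J. Friedman (1996). Another approach to polychotomous classification. Technical report, Stanford University.
- I. Gaynanova, J. Booth and M. Wells (2016). Simultaneous sparse estimation of canonical vectors in the $p\gg N$ setting. *J. Amer. Statist. Assoc.* 111.
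- T. Hastie and R. Tibshirani (1998). Classification by pairwise coupling. *Ann. Statist.* 26.
- J. Hązła, E. Mossel, N. Ross and G. Zheng (2020). The probability of intransitivity in dice and close elections. *Probab. Theory Related Fields* 178.
- G. Kalai (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.* 29.
- Q. Mai, Y. Yang and H. Zou (2019). Multiclass sparse discriminant analysis. *Statist. Sinica* 29.
- Q. Mai, H. Zou and M. Yuan (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99.
- L. F. Sánchez Merchante, Y. Grandvalet and G. Govaert (2012). An efficient approach to sparse linear discriminant analysis. *ICML*.
- E. Mossel (2012). A quantitative Arrow theorem. *Probab. Theory Related Fields* 154.
- G. Raskutti, M. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.
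- D. Xia (2014). Exploring sparsity in multi-class linear discriminant analysis. arXiv:1412.7983.
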